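\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ch}{\mathcal{C}}
\newcommand{\rd}[1]{\langle #1\rangle}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{An Efficient Approximation Scheme for\\ Minimum Age TDMA Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Min-Age problem, in which $T$ buffered update messages must be sent over one Time Division Multiple Access (TDMA) channel so that the overall age of information at the receivers is minimum. Kuo [INFOCOM 2019] proved that the problem is NP-hard and gave a randomized 2.733-approximation algorithm. The ratio was later lowered to 2.619. We make two contributions. First, for every $0<\epsilon\le 1/2$, we give a deterministic $(1+\epsilon)$-approximation algorithm that uses $2^{O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon))}\,T^{1+o(1)}$ arithmetic operations. Second, we show that the power $1/2$ of $1/\epsilon$ cannot be replaced by a smaller constant, unless 3SAT with $\nu$ clauses can be solved in $2^{O(\nu^{1-\gamma})}$ time for some $\gamma>0$.
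\end{abstract}

\section{Introduction}
We consider several receivers that depend on update messages and share one channel. The age of a receiver is the time that has passed since its newest message was generated. A Time Division Multiple Access (TDMA) channel carries one message per time slot, so all other receivers grow older while one is served. Given the messages in the buffer, the Min-Age problem asks for a transmission order that minimizes the sum of the ages over all receivers and all slots. Each receiver must get its messages in the order of their generation.

The problem was posed by He \textit{et al.}, who solved some special cases~\cite{He}. Kuo proved that it is NP-hard and recast it as a job scheduling problem, the Min-WCS problem~\cite{Kuo}. There, chains of unit jobs are run on one machine, and the cost is the total weighted completion time plus the sum of the squared completion times of the chains. Each of these two terms is easy to minimize alone. By interleaving the two resulting schedules, Kuo obtained a deterministic 4-approximation algorithm and a randomized 2.733-approximation algorithm. The journal version of that work gives a randomized 2.619-approximation algorithm~\cite{KuoJ}. To our knowledge, no better ratio has been published.

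More general scheduling results do not give an approximation scheme for this problem. Under arbitrary precedence constraints, the $(2+\epsilon)$-approximation algorithm of Schulz and Verschae needs a concave cost function~\cite{SV}, and the algorithm of Carrasco \textit{et al.} for convex costs matches the optimum on a machine that is $4+\epsilon$ times faster~\cite{CIS}. For linear costs, Afrati \textit{et al.} obtained approximation schemes with release dates by dividing time geometrically and confining each job to a few intervals~\cite{Afrati}. Sitters obtained schemes for interval orders and for minimum latency problems by splitting time into almost independent parts, each made of $O(1/\epsilon^2)$ intervals~\cite{Sitters}. We also divide time geometrically. Our running time resembles that of Chen \textit{et al.}, who found a tight exponential dependence on $\sqrt{1/\epsilon}$ for load balancing on parallel machines~\cite{CTV}.

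In this paper, Kuo's two schedules serve only to estimate when each job should run. Two structural results then refine the estimate. The first shows that a near-optimal schedule can be cut into phases so that, at each cut, all but a few of the chains that end much later are in a position known in advance. The second shows that a phase can be divided into about $1/\sqrt{\epsilon}$ cells, inside which the order of the chains hardly matters. A dynamic program searches over the schedules of this form. Our main results are the following.

\noindent\textbf{Theorem~\ref{thrm: main}:}
For every $0<\epsilon\le1/2$, the Min-WCS problem with $T$ jobs and the Min-Age problem with $T$ messages have deterministic $(1+\epsilon)$-approximation algorithms that use $2^{O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon))}\,T^{1+o(1)}$ arithmetic operations.

\noindent\textbf{Theorem~\ref{thrm: lower}:}
For any constant $0<\gamma<1/2$, a deterministic approximation scheme for either problem with running time $T^{O((1/\epsilon)^{1/2-\gamma})}$ would solve 3SAT with $\nu$ clauses in $2^{O(\nu^{1-\gamma})}$ time.

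\section{Problem Definition}
We use the model of~\cite{He} in the notation of~\cite{Kuo}.

\textbf{Inputs:}
There are $n$ receivers, and the current time is $T_0$. The buffer holds a nonempty set $\mathcal{M}_i=\{M_i^1,\ldots,M_i^{|\mathcal{M}_i|}\}$ of messages for receiver $i$, whose newest message so far is $M_i^0$. Message $M$ was generated at the integer time $b(M)$, where $0\le b(M_i^0)<b(M_i^1)<\cdots<b(M_i^{|\mathcal{M}_i|})\le T_0$. Let $T=\sum_i|\mathcal{M}_i|$.

\textbf{Output and constraints:}
A feasible schedule $S$ gives the buffered messages distinct reception times in $\{T_0+1,\ldots,T_0+T\}$ such that $S(M_i^j)$ increases with $j$ for each $i$.

\textbf{Age:}
Suppose that $M_i^j$ is the newest message of receiver $i$ at time $t$. Then $age(S,i,t)=t-b(M_i^j)$ if $j<|\mathcal{M}_i|$, and $age(S,i,t)=0$ if $j=|\mathcal{M}_i|$. Section~\ref{sec: conclusion} treats receivers whose age is not reset to zero.

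\textbf{Objective function:}
We minimize $Age(S)=\sum_{i=1}^n\sum_{t=T_0}^{T_0+T}age(S,i,t)$.

\section{The Corresponding Job Scheduling Problem}
\subsection{The Min-WCS Problem}
There are $n$ \textbf{job chains} $\ch_1,\ldots,\ch_n$ with $T$ unit jobs in total. The $j$th job $J_i^j$ of $\ch_i$ has a weight $w_i^j\ge0$. The last job of a chain is a \textbf{leaf job}, and the others are \textbf{internal jobs}. A feasible schedule $S$ is a bijection from the jobs to the slots $1,\ldots,T$ that increases along each chain. We identify slot $t$ with the time interval $(t-1,t]$. The goal is to minimize $wcs(S)=wc(S)+cs(S)$, where
\[
wc(S)=\sum_{i,j}w_i^j\,S(J_i^j),\qquad cs(S)=\sum_i\lambda_i\,S(J_i^{|\ch_i|})^2 .
\]
In the Min-WCS problem of~\cite{Kuo}, every $\lambda_i$ is one. Our algorithm allows arbitrary $\lambda_i\ge0$, and our lower bound uses only $\lambda_i=1$.

For $J=J_i^j$, let $w_J=w_i^j$. Let $\lambda_J=\lambda_i$ if $J$ is a leaf job, and $\lambda_J=0$ otherwise. For a set $Y$ of jobs, $w(Y)$ and $\lambda(Y)$ denote the corresponding sums. With $f_J(t)=w_Jt+\lambda_Jt^2$, we have $wcs(S)=\sum_Jf_J(S(J))$. For $t\ge0$, the function $f_J$ is convex and non-decreasing, and $f_J(ct)\le\max\{c,c^2\}f_J(t)$ for all $c\ge0$.

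We write $\OPT$ for the optimum and assume $T\ge2$. A \textbf{prefix} of a schedule is the set of jobs completed by some time. The symbol $\log$ denotes the logarithm to base two. Running times of our algorithms count arithmetic operations, all of which are on numbers of polynomial length.

\subsection{Transformations Between the Two Problems}
Given a Min-Age instance, create a job $J_i^j$ for each buffered message $M_i^j$, and set $\lambda_i=1$ and
\[
w_i^j=2\big(b(M_i^j)-b(M_i^{j-1})\big)\ \ (j<|\mathcal{M}_i|),\qquad
w_i^{|\mathcal{M}_i|}=2\big(T_0-b(M_i^{|\mathcal{M}_i|-1})\big)-1 .
\]

\begin{lemma}[{Kuo~\cite[Lemma~1 and the proof of Lemma~6]{Kuo}}]\label{lemma: trans}
The rule $S_{age}(M_i^j)=S(J_i^j)+T_0$ is a bijection between the feasible schedules of the two instances, and $2Age(S_{age})=wcs(S)$. Conversely, suppose that a Min-WCS instance has all $\lambda_i=1$, positive even weights on internal jobs, and positive odd weights on leaf jobs. Then it arises in this way from a Min-Age instance that can be computed in polynomial time.
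\end{lemma}

\section{An Approximation Scheme for the Min-WCS Problem}
Let $q\ge4$ be a power of two, to be chosen at the end, and set
\[
\delta=q^{-2},\qquad R=\delta^{-4}=q^8,\qquad K=2q(16\log q+2).
\]
For a power of two $g$, let $F_g$ be the set of numbers $a2^e$ with integers $0\le a\le2g$ and $e\ge0$. This set contains all powers of two, and it has at most $g$ elements in each interval $(2^e,2^{e+1}]$. Consecutive elements $x<x'$ satisfy $x'-x\le\max\{1,x/g\}$. Hence, rounding a non-negative integer up to $F_g$ multiplies it by at most $1+1/g$.

Section~\ref{sec: ref} assigns a reference time to each job. Sections~\ref{sec: phases} and~\ref{sec: cells} prove the two structural results, and Section~\ref{sec: dp} gives the algorithm.

\subsection{Reference Times from the Min-WC and Min-CS Problems}\label{sec: ref}
We first recall the classical way to minimize $wc$ alone~\cite{Sidney,Lawler}. A \textbf{segment} $B$ is a nonempty set of consecutive jobs of one chain, and its \textbf{density} is $\rho(B)=w(B)/|B|$. It is \textbf{back-loaded} if none of its prefixes has density above $\rho(B)$. Equivalently, none of its suffixes has density below $\rho(B)$. By repeatedly removing a densest prefix, we can split any segment into back-loaded segments of non-increasing densities. Such a split is found in linear time from the concave hull of the prefix sums of the weights. We split every chain in this way and call the parts \textbf{blocks}.

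Let $B=\{J_1,\ldots,J_p\}$ be back-loaded, and let $E_r=\sum_{h>r}(w_{J_h}-\rho(B))\ge0$. For every feasible $S$, summation by parts gives
\begin{equation}\label{eq: flat}
\sum_{J\in B}(w_J-\rho(B))S(J)=\sum_{r=1}^{p-1}E_r\big(S(J_{r+1})-S(J_r)\big)\ \ge\ \sum_{r=1}^{p-1}E_r=:e(B),
\end{equation}
with equality if $B$ is processed contiguously. Note that $e(B)\ge0$.

Let $S_{wc}$ process the blocks contiguously by non-increasing density, following the chain order in case of ties. By Eq.~\eqref{eq: flat} and the rearrangement inequality, $S_{wc}$ minimizes $wc$. Let $\rho_t$ be the density of the block in slot $t$ of $S_{wc}$. Then $\rho_t$ is non-increasing, and
\begin{equation}\label{eq: rho}
\sum_{t=1}^T\rho_t\,t\le wc(S_{wc})\le\OPT .
\end{equation}

Let $S_{cs}$ process whole chains by non-increasing $\lambda_i/|\ch_i|$, and let $c_i$ be the time at which it completes $\ch_i$. The average of $S_{cs}(J)^2$ over $J\in\ch_i$ is at least the average of $1^2,\ldots,c_i^2$, and hence at least $c_i^2/3$. Thus, for every feasible $S$,
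\[
\sum_i\lambda_ic_i^2\le3\sum_i\frac{\lambda_i}{|\ch_i|}\sum_{J\in\ch_i}S_{cs}(J)^2\le3\sum_i\frac{\lambda_i}{|\ch_i|}\sum_{J\in\ch_i}S(J)^2\le3\,cs(S).
\]

As in~\cite{Kuo}, we combine the two schedules by taking a minimum. The \textbf{reference time} of $J\in\ch_i$ is $m(J)=\min\{S_{wc}(J),c_i\}$. It is non-decreasing along each chain. With $P(t)=\{J:m(J)\le t\}$, we have
\begin{equation}\label{eq: ref}
\sum_Jf_J(m(J))\le3\,\OPT,\qquad \min\{\lfloor t\rfloor,T\}\le|P(t)|\le2t\quad(t\ge0).
\end{equation}

\subsection{Cutting a Schedule into Phases}\label{sec: phases}
Let $N$ be the least positive integer with $R^N\ge T$. The \textbf{level} $\lev(i)$ of $\ch_i$ is the least $s\ge1$ such that $\ch_i\subseteq P(R^s)$. Thus $\lev(i)\le N$.

For $1\le s\le N$, let $\tau_s=\delta^2R^s$, and call the elements of $F_q\cap[R^{s-1},R^s]$ the \textbf{$s$-marks}. There are at most $K$ of them, and they include $R^{s-1}$, $\tau_s$, and $R^s$. A chain of level greater than $s$ is \textbf{$s$-marked} if $S_{wc}$ completes one of its jobs at an $s$-mark. Otherwise, it is \textbf{$s$-quiet}. At most $K$ chains are $s$-marked.

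\begin{lemma}\label{lemma: phases}
There is a feasible schedule $S$ with $wcs(S)\le(1+52\,\delta\log q)\OPT$ that has prefixes $A_1,\ldots,A_N$ such that, for every $s$,
\begin{enumerate}
\item $P(R^{s-1})\subseteq A_s\subseteq P(R^s)$, and
\item $A_s\cap\ch_i=P(\tau_s)\cap\ch_i$ for every $s$-quiet chain $\ch_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We modify an optimal schedule $S^*$ in three steps.

\textit{Step 1: Moving jobs toward their reference times.}
Let $D(J)$ be the median of $\delta m(J)$, $S^*(J)$, and $m(J)/\delta$. Then $D$ is non-decreasing along each chain, and $\delta m(J)\le D(J)\le m(J)/\delta$. Sort the jobs by $D$, following the chain order in case of ties. Since $D(J)\ge\min\{S^*(J),m(J)/\delta\}$, Eq.~\eqref{eq: ref} shows that at most $(1+2\delta)t$ jobs have $D(J)\le t$. So each job $J$ is completed by time $(1+2\delta)D(J)$. Moreover, $D(J)\le\max\{S^*(J),\delta m(J)\}$ gives $f_J(D(J))\le f_J(S^*(J))+\delta f_J(m(J))$. The new schedule therefore costs at most
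\[
(1+2\delta)^2(1+3\delta)\OPT\le(1+9\delta)\OPT .
\]

Let $G_s^-=\{J:D(J)\le\delta\tau_s\}$ and $G_s=\{J:\delta\tau_s<D(J)\le\tau_s/\delta\}$. The sets $G_s$ are disjoint, and $G_s$ fills the slots that directly follow the prefix $G_s^-$. The bounds on $D$ give
\begin{equation}\label{eq: sandwich}
P(R^{s-1})\subseteq G_s^-\subseteq P(\tau_s)\subseteq G_s^-\cup G_s\subseteq P(R^s).
\end{equation}
By Eq.~\eqref{eq: ref}, the slots of $G_s$ lie in $(R^{s-1},2R^s]$. The next two steps permute only $G_s$, and we perform them for each $s$ in turn.

\textit{Step 2: Sorting the quiet chains.}
Let $Q$ be the set of jobs of $G_s$ that belong to $s$-quiet chains. By Eq.~\eqref{eq: sandwich}, $Q$ contains no leaf job. An $s$-quiet chain $\ch_i$ has $c_i>R^s$. Hence, for $t\le R^s$, its job $J$ is in $P(t)$ if and only if $S_{wc}(J)\le t$.

It follows that, in $S_{wc}$, every block $B$ that meets $Q$ lies strictly between two consecutive $s$-marks $a<a'$. In particular, $|B|\le a/q$, and
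\begin{equation}\label{eq: small}
w(B)|B|\le\delta\rho(B)a^2\le4\delta\sum_{a/2<t\le a}\rho_t\,t\le4\delta W_s,
\quad\text{where } W_s=\sum_{R^{s-1}/2<t\le\min\{R^s,T\}}\rho_t\,t .
\end{equation}
Since $\tau_s$ is an $s$-mark, $B$ is either contained in $P(\tau_s)$ or disjoint from it. We call $B$ \textit{early} in the first case and \textit{late} in the second.

For each such $B$, split the segment $B\cap G_s$ into back-loaded \textit{pieces} of non-increasing densities. If $B\cap G_s$ is a suffix of $B$, then so is its last piece, and all its pieces have density at least $\rho(B)$. Likewise, if it is a prefix of $B$, then all its pieces have density at most $\rho(B)$. This has two consequences.
\begin{itemize}
\item If two consecutive blocks of a chain meet $Q$, then $G_s$ contains a suffix of the first and a prefix of the second. So the densities of the pieces are non-increasing along each chain.
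\item By Eq.~\eqref{eq: sandwich}, $B\cap G_s$ is a suffix of $B$ if $B$ is early, and a prefix if $B$ is late. Early blocks precede late blocks in $S_{wc}$. So every early piece is at least as dense as every late piece.
\end{itemize}
List the pieces by non-increasing density, breaking ties by their order in $S_{wc}$. This list follows the chain order, and all early pieces come before all late pieces. Refill the slots of $Q$ in the order of the list. The schedule remains feasible.

Define the \textit{flat cost} of a schedule by replacing the weight of each job of $Q$ with the density of its piece. By the rearrangement inequality, refilling does not raise the flat cost. By Eq.~\eqref{eq: flat}, the true cost is at least the flat cost plus the sum of $e(Y)$ over the pieces $Y$, with equality when all pieces are contiguous. Step~3 makes all pieces contiguous. Hence, Steps~2 and~3 together raise the true cost by no more than Step~3 raises the flat cost.

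\textit{Step 3: Making the pieces contiguous.}
The \textit{span} of a piece is the set of slots from its first job to its last job. The spans are now disjoint, and we treat them separately. We use a biased form of scheduling by random $\alpha$-points~\cite{CMNS}.

Let $Y$ be a piece with $p$ jobs, and let $O_1,\ldots,O_r$ be the other jobs in its span, in order. None of them belongs to an $s$-quiet chain. Suppose that $y_h$ jobs of $Y$ precede $O_h$, and write the completion time of $O_h$ as $u_h+y_h$. The numbers
\[
\pi_h=\frac{y_h}{p}\cdot\frac{2u_h}{2u_h+p}
\]
lie in $[0,1]$ and are non-decreasing in $h$. Draw $\xi$ uniformly from $(0,1)$. Place all of $Y$ directly before the first $O_h$ with $\pi_h\ge\xi$, or at the end of the span if there is no such job.

Job $O_h$ is then completed at time $u_h+p$ with probability $\pi_h$, and at time $u_h$ otherwise. The mean of this time is at most $u_h+y_h$. Its second moment is $u_h^2+2u_hy_h\le(u_h+y_h)^2$. So the expected cost of $O_h$ does not rise. The sum of all completion times in the span is fixed. Therefore, the expected flat cost of $Y$ rises by
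\[
\rho(Y)\sum_h(y_h-p\pi_h)=\rho(Y)\sum_h\frac{p\,y_h}{2u_h+p}\le w(Y)|Y|\sum_h\frac1{u_h+y_h}.
\]
Fix an outcome whose total flat cost is at most the expectation. Each piece is part of a block that satisfies Eq.~\eqref{eq: small}. So all pieces together raise the cost by at most
\[
4\delta W_s\sum_{R^{s-1}<t\le2R^s}\frac1t\le4\delta W_s\ln(2R).
\]

Let $S$ be the schedule obtained after all $s$ have been treated. Each slot occurs in at most two of the sums $W_s$, so $\sum_sW_s\le2\,\OPT$ by Eq.~\eqref{eq: rho}. Since $q\ge4$,
\[
wcs(S)\le\big(1+9\delta+8\delta\ln(2R)\big)\OPT\le(1+52\,\delta\log q)\OPT .
\]
Finally, let $A_s$ be the shortest prefix of $S$ that contains $G_s^-$ and all early pieces of $G_s$. It is contained in $G_s^-\cup G_s$ and meets no late piece. Both properties follow from Eq.~\eqref{eq: sandwich}.
\end{proof}

Let $A_0=\varnothing$, and let $A_{N+1}$ be the set of all jobs. The sets $A_s$ are nested. For $0\le s\le N$, we call the interval $(|A_s|,|A_{s+1}|]$ \textbf{phase} $s$.

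\subsection{Dividing a Phase into Cells}\label{sec: cells}
We next describe a schedule by the progress of each chain at a few times only.

\begin{defi}
A \textbf{plan} with $L$ cells consists of integers $t_0,\ldots,t_L$ and, for each chain, integers $0=x_i(0)\le x_i(1)\le\cdots\le x_i(L)=|\ch_i|$, such that $\sum_ix_i(k)\le t_k$ for all $k$. \textbf{Cell} $k$ contains the jobs $J_i^j$ with $x_i(k-1)<j\le x_i(k)$. Its cost is $\sum_i\phi_{ik}$, where
\begin{equation}\label{eq: phi}
\phi_{ik}=\frac12\sum_{j=x_i(k-1)+1}^{x_i(k)}\Big[f_{J_i^j}\big(j+t_{k-1}-x_i(k-1)\big)+f_{J_i^j}\big(j+t_k-x_i(k)\big)\Big].
\end{equation}
The cost of the plan is the total cost of its cells.
\end{defi}

In words, each chain pays the average of its costs for going first and for going last in the cell. Once the $t_k$ are fixed, this amount does not depend on the other chains.

\begin{lemma}\label{lemma: plan}
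Given a plan with $L$ cells, we can find in $O(T+nL)$ time a feasible schedule that costs no more than the plan.
\end{lemma}

\begin{proof}
Process the cells in order. Within a cell, process the jobs of each chain contiguously, and take the chains in increasing or in decreasing order of $i$, whichever is cheaper. Let $X_k=\sum_ix_i(k)$. For a job $J=J_i^j$ in cell $k$, put $l=j+X_{k-1}-x_i(k-1)$ and $r=j+X_k-x_i(k)$. The two orders complete $J$ at times $l+d$ and $r-d$ for some $0\le d\le r-l$. By convexity, $f_J(l+d)+f_J(r-d)\le f_J(l)+f_J(r)$. Since $X_{k-1}\le t_{k-1}$ and $X_k\le t_k$, the average cost of the two orders is at most the cost of the cell.
\end{proof}

\begin{ex}[A plan]
Take two chains with weights $(6,2,15)$ and $(4,19)$ and with $\lambda_1=\lambda_2=1$, as in~\cite{Kuo}. Consider the plan with one cell, $t_0=0$, and $t_1=5$. Its cost is $\frac12(64+126)+\frac12(46+136)=186$. The two orders cost $64+136=200$ and $46+126=172$, and Lemma~\ref{lemma: plan} returns the second.
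\end{ex}

Conversely, cutting a schedule at integer times $0=X_0\le\cdots\le X_L=T$ \textbf{induces} a plan: set $t_k=X_k$, and let $x_i(k)$ be the number of jobs of $\ch_i$ completed by time $X_k$. The next lemma shows that $O(q)$ cuts per doubling of time give a relative error of $O(1/q^2)$. This is the reason for the square root in our running time.

\begin{lemma}\label{lemma: cells}
Let $S$ be feasible, and let $u,v$ be integers with $1\le u<v\le\min\{2u,T\}$. Suppose that the jobs in $(u,v]$ have total cost $V$ under $S$, and that no feasible reordering of these jobs is cheaper. Then $(u,v]$ can be cut into at most $2q$ cells whose total cost in the induced plan is at most $(1+24\delta)V$.
\end{lemma}

\begin{proof}
A \textit{run} is a maximal set of consecutive slots of $(u,v]$ whose jobs belong to one chain. We identify a run with its jobs. Only the last job of a run can be a leaf job. For a run $Y=(a,b]$, define
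\[
g(Y)=\sum_{J\in Y}f_J'(S(J))=w(Y)+2b\lambda(Y),\qquad\kappa(Y)=\frac{g(Y)}{b^2-a^2}.
\]

We first show that $\kappa$ does not increase from one run to the next. Let $Y'=(b,c]$ follow $Y$, and put $p=b-a$ and $p'=c-b$. The two runs belong to different chains, so swapping them is feasible. The swap does not lower the cost, which means that
\[
p'\big(w(Y)+(b+c)\lambda(Y)\big)\ge p\big(w(Y')+(2c-p)\lambda(Y')\big).
\]
The left side is at most $p'g(Y)\frac{b+c}{2b}$. The right side is at least $p\,g(Y')(1-\frac p{2c})\ge p\,g(Y')\frac{a+b}{2b}$. Thus $(c^2-b^2)g(Y)\ge(b^2-a^2)g(Y')$, as claimed.

We now view $\kappa$ as a non-increasing step function on $(u,v]$. Since $tf_J'(t)\le2f_J(t)$,
\begin{equation}\label{eq: area}
\int_u^v\kappa=\sum_{Y=(a,b]}\frac{g(Y)}{a+b}\le\frac1{2u}\cdot\frac{2V}{u}=\frac V{u^2}.
\end{equation}

Let $\zeta_h=u+(v-u)h^2\delta$ for $0\le h\le q$. For each $1\le h\le q-1$, cut at both ends of the run that contains $\zeta_h$. This gives fewer than $2q$ cells. A cell that is a single run has the same cost in the plan as in $S$. Any other cell $(\alpha,\beta]$ is a union of runs and lies in $[\zeta_h,\zeta_{h+1}]$ for some $h$. Its length $\ell=\beta-\alpha$ satisfies
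\begin{equation}\label{eq: length}
\ell\le(2h+1)\delta(v-u)\le2u/q .
\end{equation}

Consider such a cell. For a run $Y$ in it, let $d_Y^-$ and $d_Y^+$ be the numbers of jobs of other chains that the cell contains before and after $Y$, respectively. Let $d_Y=(d_Y^+-d_Y^-)/2$, so that $|d_Y|\le\ell/2$. Both $\sum_Y|Y|d_Y^-$ and $\sum_Y|Y|d_Y^+$ count the pairs of jobs from different chains in the cell. Hence $\sum_Y|Y|d_Y=0$.

For $J\in Y$, the two arguments of $f_J$ in Eq.~\eqref{eq: phi} are $S(J)-d_Y^-$ and $S(J)+d_Y^+$. The cost of the cell in the plan minus its cost in $S$ is therefore
\[
\sum_Yg(Y)d_Y+\frac12\sum_Y\lambda(Y)\big((d_Y^-)^2+(d_Y^+)^2\big).
\]
The second part is at most $\frac{\ell^2}{2}\sum_Y\lambda(Y)\le2\delta u^2\sum_Y\lambda(Y)$. Over all cells, it contributes at most $2\delta V$.

For the first part, let $\kappa^-$ and $\kappa^+$ be the least and the greatest value of $\kappa$ on the cell. We use $g(Y)=\kappa(Y)|Y|(a+b)$ and $\sum_Y|Y|d_Y=0$, and then $|a+b-\alpha-\beta|\le\ell$ and $a+b\le4u$:
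\begin{align*}
\sum_Yg(Y)d_Y
&=\kappa^-\sum_{Y=(a,b]}|Y|(a+b-\alpha-\beta)d_Y+\sum_{Y=(a,b]}(\kappa(Y)-\kappa^-)|Y|(a+b)d_Y\\
&\le\frac{\ell^2}2\int_\alpha^\beta\kappa\ +\ 2u\ell\int_\alpha^\beta(\kappa-\kappa^-).
\end{align*}
By Eqs.~\eqref{eq: area} and~\eqref{eq: length}, the first term contributes at most $2\delta V$ over all cells. For the second term, there are two cases.

\noindent Case 1: $h=0$. Then $\ell\le\delta u$, and these cells contribute at most $2\delta V$ by Eq.~\eqref{eq: area}.

\noindent Case 2: $h\ge1$. Then $\ell^2\le9h^2\delta^2(v-u)^2\le9\delta u(\alpha-u)$. So the term is at most
\[
2u\ell^2(\kappa^+-\kappa^-)\le18\delta u^2(\alpha-u)(\kappa^+-\kappa^-).
\]
Since $\kappa$ is non-increasing, the rectangles $(u,\alpha]\times(\kappa^-,\kappa^+]$ of different cells are disjoint and lie under the graph of $\kappa$. By Eq.~\eqref{eq: area}, these cells contribute at most $18\delta V$.

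The four contributions add up to $24\delta V$.
\end{proof}

From now on, let $L=(N+1)K$. For $0\le s\le N$, the cells with indices in $I_s=\{sK+1,\ldots,(s+1)K\}$ will form phase $s$.

\begin{lemma}\label{lemma: structure}
There is a plan with $L$ cells, induced by cutting a feasible schedule at times $X_0\le\cdots\le X_L$, that costs at most $(1+24\delta)(1+52\,\delta\log q)\OPT$ and has the following properties:
\begin{itemize}
\item[P1:] If $\lev(i)=s$, then $x_i((s+1)K)=|\ch_i|$.
\item[P2:] If $\ch_i$ is $s$-quiet, then $x_i(sK)=|P(\tau_s)\cap\ch_i|$.
\item[P3:] $X_k\le2(X_{k-1}+1)$ for all $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the sets $A_s$ of Lemma~\ref{lemma: phases}, and let $S$ be a cheapest feasible schedule that has all of them as prefixes. Then $wcs(S)\le(1+52\,\delta\log q)\OPT$, and no feasible reordering inside a phase improves $S$.

By Eq.~\eqref{eq: ref}, $|A_{s+1}|\le2R^2\max\{|A_s|,1\}$. So each phase splits into at most $\log(2R^2)+1=16\log q+2$ intervals, each of which is $(0,1]$ or has the form $(u,v]$ with $v\le2u$. Make $(0,1]$ one cell, and apply Lemma~\ref{lemma: cells} to the other intervals. Add empty cells until every phase has exactly $K$ cells. Then $x_i(sK)=|A_s\cap\ch_i|$. Hence P1 and P2 follow from Lemma~\ref{lemma: phases}, and P3 holds by construction.
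\end{proof}

\subsection{Finding a Plan by Dynamic Programming}\label{sec: dp}
Let $F=F_{q^2}\cap[0,2T]$ and $F^i=\{\min\{x,|\ch_i|\}:x\in F\}$. Both sets have $O(q^2\log T)$ elements. For a real $x\ge0$, let $\rd{x}$ be the result of rounding $\lfloor x\rfloor$ up to $F_{q^2}$. This map is non-decreasing, and $\lfloor x\rfloor\le\rd{x}\le(1+\delta)x$.

We build a graph with layers $0,\ldots,N$. A \textbf{state} in layer $s$ consists of
\begin{enumerate}
\item a value $t_k\in F$ for each $k\in\{sK\}\cup I_s$,
\item a value $z_k\in F$ with $z_k\le t_k$ for each $k\in I_s$, and
\item if $s\ge1$, a value $x_i(sK)\in F^i$ for each $s$-marked chain $\ch_i$.
\end{enumerate}
The value $z_k$ is the part of $t_k$ that is reserved for the chains of level at most $s$. We always set $x_i(0)=0$. For an $s$-quiet chain, we always set
\[
x_i(sK)=\min\{\rd{|P(\tau_s)\cap\ch_i|},\,|\ch_i|\}.
\]
Thus, a state in layer $s$ prescribes $x_i(sK)$ for every chain of level greater than $s$.

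Consider a state in layer $s-1$ and a state in layer $s$ that agree on $t_{sK}$. A \textbf{transition} between them chooses, for each chain $\ch_i$ of level at least $s$, a non-decreasing sequence of values $x_i(k)\in F^i$, as follows.
\begin{itemize}
\item If $\lev(i)>s$, then $k$ ranges from $(s-1)K$ to $sK$. The two states prescribe the first and the last value.
\item If $\lev(i)=s$, then $k$ ranges from $(s-1)K$ to $(s+1)K$. The state in layer $s-1$ prescribes the first value, and the last value is $|\ch_i|$.
\end{itemize}
The sequences must satisfy
\begin{align}
\sum_{\lev(i)\ge s}x_i(k)&\le t_k-z_k&&(k\in I_{s-1}),\label{eq: cap1}\\
\sum_{\lev(i)=s}x_i(k)&\le z_k-\sum_{\lev(i)<s}|\ch_i|&&(k\in I_s).\label{eq: cap2}
\end{align}
The cost of the transition is $\sum_{\lev(i)\ge s}\sum_{k\in I_{s-1}}\phi_{ik}+\sum_{\lev(i)=s}\sum_{k\in I_s}\phi_{ik}$. The transition is \textbf{loose} if Eqs.~\eqref{eq: cap1} and~\eqref{eq: cap2} still hold when each left side $y$ is replaced with $\lfloor(1+\delta)y\rfloor$. A \textbf{path} consists of one state in each layer and a transition between every two consecutive states. Its cost is the total cost of its transitions.

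\begin{lemma}\label{lemma: path}
Every path defines a plan of the same cost. Moreover, some path has only loose transitions and costs at most $(1+10\delta)^2$ times as much as the plan of Lemma~\ref{lemma: structure}.
\end{lemma}

\begin{proof}
Along a path, the sequences chosen for $\ch_i$ agree at their common ends. Join them, and set $x_i(k)=|\ch_i|$ for $k>(\lev(i)+1)K$. For $k\in I_s$, Eq.~\eqref{eq: cap2} gives $\sum_{\lev(i)\le s}x_i(k)\le z_k$; for $s=0$, this sum is empty. Eq.~\eqref{eq: cap1} for the next transition gives $\sum_{\lev(i)>s}x_i(k)\le t_k-z_k$; for $s=N$, this sum is empty and $z_k\le t_k$. So we have a plan. Every $\phi_{ik}$ with $k\le(\lev(i)+1)K$ is counted in exactly one transition, and the others are zero.

For the second statement, take the plan of Lemma~\ref{lemma: structure} and define
\[
\hat x_i(k)=\min\{\rd{x_i(k)},|\ch_i|\},\qquad t_k=\rd{(1+\delta)^3X_k},\qquad
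z_k=\Big\langle(1+\delta)\!\!\sum_{\lev(i)\le s}\!\!\hat x_i(k)\Big\rangle\quad(k\in I_s).
\]
Then $x_i(k)\le\hat x_i(k)\le(1+\delta)x_i(k)$ and $t_k\le(1+\delta)^4X_k\le(1+5\delta)X_k\le2T$.

Let $k\in I_s$. The integer $z_k+\lfloor(1+\delta)\sum_{\lev(i)>s}\hat x_i(k)\rfloor$ is at most $(1+\delta)^3X_k$, and hence at most $t_k$. By P1, the integer $\sum_{\lev(i)<s}|\ch_i|+\lfloor(1+\delta)\sum_{\lev(i)=s}\hat x_i(k)\rfloor$ is at most $(1+\delta)\sum_{\lev(i)\le s}\hat x_i(k)$, and hence at most $z_k$. Together with P1 and P2, this shows that $\hat x$, $t$, and $z$ form a path with loose transitions.

It remains to compare the costs. A job $J_i^j$ in cell $k$ of the old plan is in a cell $k'\le k$ of the new plan. The quantity $X_h-x_i(h)$ counts completed jobs of other chains, so it is non-decreasing in $h$. For $(h',h)=(k'-1,k-1)$ and for $(h',h)=(k',k)$, we thus have
\[
j+t_{h'}-\hat x_i(h')\le j+X_h-x_i(h)+5\delta X_k\le(1+10\delta)\big(j+X_h-x_i(h)\big).
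\]
The last step uses $j+X_h-x_i(h)\ge X_{k-1}+1\ge X_k/2$, which follows from P3. So each argument in Eq.~\eqref{eq: phi} grows by a factor of at most $1+10\delta$.
\end{proof}

Choosing a transition is a multiple-choice knapsack problem with $2K$ constraints. We solve it by the standard method of rounding the table of a dynamic program, which goes back to~\cite{IK}. The appendix proves the next lemma.

\begin{lemma}\label{lemma: knapsack}
After $O(T\log T)$ preprocessing, the following takes $n(q\log T)^{O(K)}$ time for any two states in consecutive layers that agree on their common value $t_{sK}$. We return a transition between them or report failure. If a loose transition exists, we return a transition that costs no more than any loose one.
\end{lemma}

\begin{algorithm}[t]
\begin{small}
\caption{An Approximation Scheme for the Min-WCS Problem}
\label{algo: main}
$q\gets$ the least power of two with $q\ge4$ and $150\,q^{-2}\log q\le\epsilon$\\
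Compute $S_{wc}$, $S_{cs}$, the reference times, the levels, and the $s$-marked chains for all $s$\\
\For{$s\gets1$ \KwTo $N$}{
  \ForAll{pairs of states in layers $s-1$ and $s$ that agree on $t_{sK}$}{
    If Lemma~\ref{lemma: knapsack} returns a transition, add it as an arc whose length is its cost\\
  }
}
Find a shortest path from layer $0$ to layer $N$, and form its plan\\
\Return the schedule that Lemma~\ref{lemma: plan} gives for this plan
\end{small}
\end{algorithm}

\begin{thrm}\label{thrm: main}
For every $0<\epsilon\le1/2$, Algorithm~\ref{algo: main} is a deterministic $(1+\epsilon)$-approximation algorithm for the Min-WCS problem with arbitrary $\lambda_i\ge0$. It uses
\[
2^{O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon))}\cdot T^{1+o(1)}
\]
arithmetic operations, where the $o(1)$ term does not depend on $\epsilon$. The same ratio and running time are achievable for the Min-Age problem.
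\end{thrm}

\begin{proof}
Consider the path with loose transitions in Lemma~\ref{lemma: path}. By Lemma~\ref{lemma: knapsack}, the algorithm joins its states by arcs that are no more expensive than its transitions. By Lemmas~\ref{lemma: plan}, \ref{lemma: structure}, and~\ref{lemma: path}, the output is feasible, and its cost is at most $\OPT$ times
\[
(1+10\delta)^2(1+24\delta)(1+52\,\delta\log q)\le\exp(74\,\delta\log q)\le\exp(\epsilon/2)\le1+\epsilon .
\]

A state consists of at most $3K+1$ values, so each of the $O(\log T)$ layers has $(q\log T)^{O(K)}$ states. The total time is therefore $O(T\log T)+n(q\log T)^{O(K)}$. If $\log T\le K^2$, then $(\log T)^{O(K)}=K^{O(K)}$. Otherwise, $(\log T)^{O(K)}\le2^{O(\sqrt{\log T}\log\log T)}=T^{o(1)}$. Since $q\le K$ and $n\le T$, the time is $K^{O(K)}T^{1+o(1)}$. Finally, $q=O(\sqrt{\log(1/\epsilon)/\epsilon})$, and so $K\log K=O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon))$.

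The statement on the Min-Age problem follows from Lemma~\ref{lemma: trans}, as the transformation takes linear time.
\end{proof}

\section{A Lower Bound on the Running Time for the Min-Age Problem}
In this section, we show that the square root in Theorem~\ref{thrm: main} is best possible under the Satisfiability Hypothesis~\cite{SH,SH2}. This hypothesis says that there is no $\gamma>0$ for which 3SAT with $\nu$ clauses can be solved in $2^{O(\nu^{1-\gamma})}$ time. We do not use the stronger Exponential Time Hypothesis.

We first turn a formula into a collection of strings that should be interleaved to form a target string (Section~\ref{sec: strings}). The exact version of this shuffle problem is known to be NP-hard~\cite{WH}, but we need a reduction of almost linear size that tolerates errors. We then turn the strings into job chains (Section~\ref{sec: jobs}). The notation introduced below is local to this section.

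\subsection{Reduction from 3SAT to Interleaving Strings}\label{sec: strings}
As in Marx's lower bounds for approximation schemes~\cite{Marx}, we start from the PCP theorem of almost linear size.

\begin{lemma}[Dinur~\cite{Dinur}, with the degree reduction of~\cite{PY}]\label{lemma: pcp}
There are constants $0<\beta<1$ and $\Delta\ge1$ and a polynomial-time algorithm that maps a 3SAT formula with $\nu$ clauses to a formula $\psi$ with $\mu\le\nu\log^{O(1)}\nu$ clauses, with the following properties. Each clause of $\psi$ has at most three literals, and each variable occurs at most $\Delta$ times. If the input is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least $\beta\mu$ clauses of $\psi$.
\end{lemma}

We form a standard exact cover instance from $\psi$. Its elements are the variables, the clauses, and the occurrences of literals, numbered $1,\ldots,e$. For each variable and each truth value, there is a set that consists of the variable and those of its occurrences that the value makes false. For each clause and each nonempty subset of its occurrences, there is a set that consists of the clause and that subset. Let $n'$ be the number of sets, and let $k$ be the number of variables plus the number of clauses.

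If $\psi$ is satisfiable, then $k$ of the sets partition the elements: take the values of a satisfying assignment, and give each clause its true occurrences. Conversely, suppose that at least $k-d$ sets are pairwise disjoint. Each set contains exactly one variable or clause, so at most $d$ variables and clauses are uncovered. Assign the covered variables according to their sets. A covered clause whose variables are all covered has a true occurrence. Hence, at most $\Delta d$ clauses are violated.

The \textbf{string} of a set lists its elements in increasing order, followed by the symbol $\#$. Let $o_a\ge1$ be the number of sets that contain element $a$. With exponents denoting repetition, the \textbf{target} is
\[
1\,2\cdots e\ \ \#^{k}\ \ 1^{o_1-1}\,2^{o_2-1}\cdots e^{o_e-1}\ \ \#^{n'-k}.
\]
It has $O(\mu)$ symbols, and each symbol occurs in it as often as in all strings together. If $\psi$ is satisfiable, then the target is an interleaving of the strings. Indeed, the sets of the partition supply the first $e+k$ symbols, and the other sets supply the rest.

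\subsection{Reduction from Interleaving Strings to the Min-Age Problem}\label{sec: jobs}
Encode the $e+1$ symbols by distinct words of a common length $\ell=O(\log\mu)$, where $\ell\ge2$. Each word is the letter $5$ followed by letters from $\{3,4\}$. Let $v_1\cdots v_\Lambda$ be the encoded target, so that $\Lambda=O(\mu\log\mu)$. Set
\[
U=1200\,\ell\Lambda^3,\qquad\sigma=U^2/(4\ell).
\]
Divide time into wall $0$, window $1$, wall $1$, \ldots, window $\Lambda$, wall $\Lambda$, in this order. Each \textbf{wall} has $U$ slots, and \textbf{window} $h$ has $v_hU$ slots. Let $T\le7\Lambda U$ be the total number of slots. We create $T$ jobs with the following \textbf{base weights}.
\begin{enumerate}
\item For each slot $\theta$ of a wall, there is a chain with a single \textbf{clock job} $J$. It has goal $\theta_J=\theta$ and base weight $2T-2\theta$. This choice turns its cost into a penalty for missing the goal, as for Kuo's separating jobs~\cite{Kuo}.
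\item For each string, there is a chain. For each letter $a$ of the encoded string, in order, the chain has a \textbf{bar} of $aU$ jobs. The last job of the bar has base weight $2TaU$, and the other jobs have base weight zero.
\item The $\ell$ bars that encode one symbol of a string form a \textbf{group}. In each group, we move $\sigma$ units of base weight from the last job of the first bar to the last job of the last bar. This penalizes a group that is spread out.
\end{enumerate}
All base weights are even and non-negative. The weight of a job is its base weight plus two if it is an internal job, and plus one if it is a leaf job. All $\lambda_i$ are one. By Lemma~\ref{lemma: trans}, this instance arises from a Min-Age instance.

Let $\Phi(S)$ be the total weighted completion time under the base weights, plus the sum of the squared completion times of the clock jobs. The base weights sum to at most $2T^2$, and at most $\Lambda$ chains consist of bars. Hence, every feasible $S$ satisfies
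\begin{equation}\label{eq: Phi}
0\le wcs(S)-\Phi(S)\le(\Lambda+2)T^2\le\sigma U/2,\qquad wcs(S)\le4T^3 .
\end{equation}

A feasible schedule is \textbf{normal} if every bar is contiguous and the clock jobs are in the order of their goals. For a group $Z$ in a normal schedule, let $\gap(Z)$ be the number of jobs outside $Z$ that run between its first and last bars. The next lemma is proved in the appendix.

\begin{lemma}\label{lemma: normal}
Some feasible schedule that minimizes $\Phi$ is normal. Moreover, there is a number $\Phi_0$, computable in polynomial time, such that every normal $S$ satisfies
\begin{equation}\label{eq: normal}
\Phi(S)=\Phi_0+\sum_{\text{clock jobs }J}(S(J)-\theta_J)^2+\sigma\sum_{\text{groups }Z}\big(\gap(Z)-(\ell-1)U\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma: gap}
Let $\Gamma=\sigma U\lceil\beta\mu/(2\Delta)\rceil$. If $\psi$ is satisfiable, then $\OPT\le\Phi_0+\Gamma/2$. If every assignment violates at least $\beta\mu$ clauses, then $\OPT\ge\Phi_0+\Gamma$.
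\end{lemma}

\begin{proof}
If $\psi$ is satisfiable, put each clock job at its goal, and fill the windows according to an interleaving that gives the target. Every group then has $\gap(Z)=(\ell-1)U$. So $\Phi=\Phi_0$, and Eq.~\eqref{eq: Phi} gives the first statement.

For the second statement, it suffices to show that $\Phi(S)\ge\Phi_0+\Gamma$ for every normal $S$. The clock jobs are in order. Hence, for a clock job $J$, the difference $S(J)-\theta_J$ equals the total length of the bars before $J$ minus the total length of the windows before $\theta_J$. This is a multiple of $U$. Call $J$ \textit{punctual} if $S(J)=\theta_J$. Let $d_h$ be the number of clock jobs of wall $h$ that are not punctual, and let $D=\sum_hd_h$. The first sum in Eq.~\eqref{eq: normal} is at least $U^2D$.

No bar lies between two punctual jobs of the same wall. Suppose that walls $h-1$ and $h$ both have punctual jobs. Then the bars between those jobs have total length $v_hU$. Since all letters are in $\{3,4,5\}$, there is exactly one such bar, and its letter is $v_h$. We \textit{match} it to window $h$. This matching is one-to-one and preserves order. At most $D/U$ walls have no punctual job. There are $\Lambda$ bars and $\Lambda$ windows, so at most $2D/U$ bars are unmatched.

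A group is \textit{broken} if it has an unmatched bar. It is \textit{good} if its bars are matched to $\ell$ consecutive windows. Any other group is \textit{scattered}. Let $n_b\le2D/U$ and $n_s$ be the numbers of broken and scattered groups, respectively.

Consider a group $Z$ that is not broken, with its first and last bars matched to windows $h$ and $h'$. The punctual jobs of walls $h$ and $h'-1$ lie between these two bars. Since the clock jobs are in order, so do all jobs of the walls strictly between $h$ and $h'-1$. Hence,
\[
\gap(Z)\ge(h'-h)U-d_h-d_{h'-1}.
\]
Here $h'-h\ge\ell-1$, and $h'-h\ge\ell$ if $Z$ is scattered. Each $d_h$ is subtracted at most twice over all groups. For broken groups, we use $\gap(Z)\ge0$. The second sum in Eq.~\eqref{eq: normal} is thus at least $Un_s-2D-(\ell-1)Un_b\ge Un_s-2\ell D$. With $d=n_b+n_s$, we obtain
\[
\Phi(S)-\Phi_0\ge U^2D+\sigma(Un_s-2\ell D)=\frac{U^2D}2+\sigma Un_s\ge\sigma Ud .
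\]

It remains to bound $d$. A good group begins with the letter $5$. So it is matched to the windows of exactly one symbol of the target, and that symbol equals its own. The number of groups is the number of symbols of the target. Hence, all but $d$ symbols of the target are matched to good groups.

In particular, at least $k-d$ strings have their $\#$ matched in this way to one of the first $k$ symbols $\#$ of the target. At least $k-2d$ of these strings have only good groups. Their elements are matched to earlier positions, and therefore to distinct positions of the initial part $1\,2\cdots e$. So their sets are pairwise disjoint. By Section~\ref{sec: strings}, some assignment violates at most $2\Delta d$ clauses. Thus $d\ge\lceil\beta\mu/(2\Delta)\rceil$.
\end{proof}

\begin{thrm}\label{thrm: lower}
Let $0<\gamma<1/2$ be a constant. Suppose that a deterministic algorithm, given $0<\epsilon\le1/2$, finds a $(1+\epsilon)$-approximate solution of the Min-Age problem (or the Min-WCS problem) in $T^{O((1/\epsilon)^{1/2-\gamma})}$ time on instances whose numbers are polynomially bounded in $T$. Then 3SAT with $\nu$ clauses can be solved in $2^{O(\nu^{1-\gamma})}$ time.
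\end{thrm}

\begin{proof}
Apply Lemma~\ref{lemma: pcp} and build the instance above. This takes polynomial time, $T$ is polynomial in $\nu$, and all weights are polynomial in $T$. After a shift of time, so are all numbers of the corresponding Min-Age instance. Run the algorithm with $\epsilon=\Gamma/(10T^3)$.

If the formula is satisfiable, Lemma~\ref{lemma: gap} and Eq.~\eqref{eq: Phi} show that the output has $wcs\le\Phi_0+\Gamma/2+4\epsilon T^3<\Phi_0+\Gamma$. Otherwise, it has $wcs\ge\Phi_0+\Gamma$. So the output decides satisfiability. Finally,
\[
1/\epsilon=O(\ell\Lambda^3/\mu)=O(\mu^2\log^4\mu)\le\nu^2\log^{O(1)}\nu .
\]
The running time is at most $2^{\nu^{1-2\gamma}\log^{O(1)}\nu}$, which is $2^{O(\nu^{1-\gamma})}$.
\end{proof}

In particular, the Satisfiability Hypothesis rules out a deterministic approximation scheme with running time $2^{O((1/\epsilon)^{1/2-\gamma})}\,T^{O(1)}$.

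\section{Concluding Remarks}\label{sec: conclusion}
Theorem~\ref{thrm: main} allows arbitrary coefficients $\lambda_i\ge0$, so it also covers two variants of the Min-Age problem. Write $C_j=S(M_i^j)-T_0$, $b_j=b(M_i^j)$, and $p=|\mathcal{M}_i|$. The total age of receiver $i$ is
\[
\sum_{j=1}^{p-1}(b_j-b_{j-1})C_j+\Big(T_0-b_{p-1}-\frac12\Big)C_p+\frac12C_p^2 .
\]
Kuo~\cite{Kuo} also considers \textbf{special} receivers, whose age is not reset to zero after the last message. The total age of a special receiver is
\[
\sum_{j=1}^{p}(b_j-b_{j-1})C_j+(T+1)\Big(T_0-b_p+\frac T2\Big).
\]
In both cases, we have the cost of one job chain plus a non-negative constant. This remains true when the age of each receiver is multiplied by its own non-negative priority. Hence, the ratio and the running time of Theorem~\ref{thrm: main} hold for any mixture of ordinary and special receivers with arbitrary non-negative priorities.

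The constants in Algorithm~\ref{algo: main} are large, and we have not tried to reduce them. It would be useful to find a practical algorithm with a ratio close to one. We also leave open which logarithmic factors are needed in the exponent.

\appendix
\subsection{Proof of Lemma~\ref{lemma: knapsack}}
In the preprocessing, we compute the numbers $|P(\tau_s)\cap\ch_i|$ and, for each chain, the prefix sums of $w_i^j$ and of $jw_i^j$. Any $\phi_{ik}$ can then be evaluated in $O(1)$ time.

Fix the two states. Each chain of level at least $s$ has at most $|F|^{2K}$ possible sequences, and we list them all. If some list is empty, we report failure. Each sequence has a cost that does not depend on the other chains. It also has a \textit{load}, which is the vector of its contributions to the $2K$ left sides of Eqs.~\eqref{eq: cap1} and~\eqref{eq: cap2}. If no chain has level at least $s$, we simply test these inequalities.

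Otherwise, place the chains at the leaves of a balanced binary tree. Each path from the root to a leaf has at most $H=\lceil\log n\rceil+1$ nodes. Let $g$ be the least power of two with $g\ge2H/\delta$. Each node stores choices of sequences for the chains below it, and each choice has a \textit{label}.
\begin{itemize}
\item At a leaf, the candidates are the listed sequences. The label is the load, with each coordinate rounded up to $F_g$.
\item At an inner node, a candidate combines one stored choice from each child. The label is the sum of their labels, with each coordinate rounded up to $F_g$.
\end{itemize}
For each label, the node keeps one cheapest candidate. At the root, we return a cheapest choice whose label is at most the vector of right sides, or report failure if there is none.

A label is an integer vector between the true load and $(1+1/g)^H\le1+\delta$ times the true load. In particular, any returned choice is a transition. Now fix a loose transition with load $y$. By induction on the tree, each node stores a choice that has the label of the corresponding part of this transition and no greater cost. At the root, this label is at most $\lfloor(1+\delta)y\rfloor$, and hence at most the vector of right sides. So we return a transition of no greater cost.

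The coordinates of a label lie in $F_g\cap[0,2T]$, which has $O(q^2\log^2T)$ elements. Each of the $O(n)$ nodes therefore takes $(q\log T)^{O(K)}$ time.

\subsection{Proof of Lemma~\ref{lemma: normal}}
Take a feasible schedule that minimizes $\Phi$. For each bar in turn, move its other jobs, in order, to directly before its last job. This preserves feasibility and does not split a bar that is already contiguous. Only internal jobs of base weight zero are delayed, so $\Phi$ does not rise. A similar exchange is used in~\cite{Kuo}. Next, sort the clock jobs by their goals within the slots that they occupy. The sum of their squared completion times does not change. Their base weights decrease with their goals, so $\Phi$ does not rise. The resulting schedule is normal.

Now let $S$ be normal. We first ignore the weight that was moved within groups. A contiguous bar $Y$ with $p$ jobs that ends at time $C$ contributes
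\[
2TpC=2T\sum_{J\in Y}S(J)+Tp(p-1)
\]
to $\Phi(S)$. A clock job $J$ contributes
\[
(2T-2\theta_J)S(J)+S(J)^2=2T\,S(J)+(S(J)-\theta_J)^2-\theta_J^2 .
\]
The terms $2T\,S(J)$ of all jobs add up to $T^2(T+1)$.

The weight moved within a group $Z$ adds $\sigma$ times the distance between the ends of its first and last bars. The first bar has $5U$ jobs, so this distance is $|Z|-5U+\gap(Z)$, where $|Z|$ is the number of jobs of $Z$. Hence, Eq.~\eqref{eq: normal} holds with
\[
\Phi_0=T^2(T+1)+T\sum_{\text{bars }Y}|Y|(|Y|-1)-\sum_{\text{clock jobs }J}\theta_J^2+\sigma\sum_{\text{groups }Z}\big(|Z|+(\ell-6)U\big).
\]
\end{document}
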